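# Unbelievable marginals with unlimited hidden states

Claude

*Autonomous unpublished manuscript*

## Abstract

Some marginal probabilities are 'unbelievable': no parameters make them a stable fixed point of loopy belief propagation. An obvious remedy is to keep the graph but give each node as many hidden states as it needs. Here we determine how far this remedy goes. Hidden states remove the known obstruction, since they can make the Bethe Hessian positive definite for any positive rational target. Unbelievable marginals nevertheless survive on every connected graph with at least two loops. On a $d$-regular graph, hidden states raise the threshold for uniform correlations from $1/(d-1)$ to exactly $2\sqrt{d-1}/d$ for gaussian variables, and to $(2-o(1))/\sqrt d$ for binary variables. For fixed points that are stable under all message delays, we give an explicit criterion on every graph. It is necessary for all targets, sufficient for gaussian targets, and asymptotically sufficient for weakly correlated binary targets.

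## 1 Introduction

Belief propagation (BP) is widely used to approximate the marginals of graphical models with loops. Pitkow, Ahmadian and Miller [1], and independently Heinemann and Globerson [2], found that some marginals can never be its stable output. A stable fixed point must be a local minimum of the Bethe free energy, and the Hessian of that function does not depend on the parameters.

That argument fixes the state space. If each node also carries a hidden state, then many beliefs have the same visible marginals, and only one of them needs to be stable. The discussion in [1] remarks, without proof, that the problem persists with hidden variables. We ask which marginals become believable when the number of hidden states is unlimited. The answer is governed by a budget: every correlation must be paid for by the two nodes that share it, and each node has one unit of variance to spend.

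Let $G=(V,E)$ be a finite, simple, connected graph with neighborhoods $N_i$ and degrees $d_i\ge1$. A *target* $\boldsymbol p$ consists of locally consistent distributions $p_i(x_i)$ and $p_{ij}(x_i,x_j)$ on the nodes and edges. It is *discrete* if each $x_i$ takes finitely many real values, at least two, and all pair probabilities are positive. It is *gaussian* if each $p_{ij}$ is a nondegenerate bivariate normal. We write $\beta_{ij}\in(-1,1)$ for the correlation coefficient of $p_{ij}$.

A *hidden-state model* has the form

$$Q(\boldsymbol s)\propto\prod_{i\in V}\psi_i(s_i)\prod_{ij\in E}\psi_{ij}(s_i,s_j), \tag{1}$$

where the visible variable $x_i$ is a function of the state $s_i$. For discrete targets, $s_i$ ranges over any finite set and the potentials are positive. For gaussian targets, $s_i$ is a vector of any finite dimension, $x_i$ is affine in $s_i$, and the log-potentials are quadratic. We want a stable fixed point of BP whose beliefs about the visible variables equal $\boldsymbol p$.

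## 2 Hidden States in Belief Propagation

### 2.1 Belief propagation

The sum-product update for (1) is

$$m_{j\to i}(s_i)\propto\sum_{s_j}\psi_{ij}(s_i,s_j)\,\psi_j(s_j)\prod_{k\in N_j\setminus i}m_{k\to j}(s_j), \tag{2}$$

and the beliefs at a fixed point are

$$b_i\propto\psi_i\prod_{k\in N_i}m_{k\to i},\qquad b_{ij}\propto\psi_{ij}\psi_i\psi_j\prod_{k\in N_i\setminus j}m_{k\to i}\prod_{k\in N_j\setminus i}m_{k\to j}.$$

In the gaussian case the sum is an integral, the log-messages are quadratic, and the beliefs must be normalizable.

**Definition 1.** A fixed point is *stable* if it is locally asymptotically stable under parallel updates with some damping $a\in[0,1)$. It is *robust* if, for all integer delays $\tau_{ij}=\tau_{ji}\ge1$, it is locally asymptotically stable under the undamped iteration that computes $m_{j\to i}$ at time $n$ from the messages at time $n-\tau_{ij}$. A target is *believable with hidden states* if it equals the visible beliefs at a stable fixed point of some model (1). It is *robustly believable* if that fixed point can be chosen robust.

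To linearize BP, let $\mathcal F_i\subset L^2(b_i)$ be the space of mean-zero functions of $s_i$. In the gaussian case, keep only polynomials of degree at most two. Define

$$C_{ij}:\mathcal F_j\to\mathcal F_i,\qquad (C_{ij}f)(s_i)=\mathbb E_{b_{ij}}[f(s_j)\mid s_i].$$

Then $C_{ji}=C_{ij}^*$. Also $\|C_{ij}\|<1$, because $b_{ij}$ is positive and the spaces are finite-dimensional.

Multiply each fixed-point message $m_{k\to j}$ by $e^{h_{k\to j}}$, with $h_{k\to j}\in\mathcal F_j$. By (2), the updated $h_{j\to i}$ is $\log\mathbb E_{b_{ij}}[\exp\sum_{k\in N_j\setminus i}h_{k\to j}\mid s_i]$, up to a constant. The Jacobian is therefore $B_1$, where for edge weights $t_{ij}=t_{ji}\in[-1,1]$ we put

$$(B_th)_{j\to i}=t_{ij}\,C_{ij}\sum_{k\in N_j\setminus i}h_{k\to j}. \tag{3}$$

Damping replaces $B_1$ by $aI+(1-a)B_1$. As for any smooth iteration, an eigenvalue outside the unit disk rules out stability, and a nilpotent Jacobian guarantees it.

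### 2.2 Pseudo-moment matching

Any positive, locally consistent beliefs occur at a fixed point: take $\psi_i=b_i$, $\psi_{ij}=b_{ij}/(b_ib_j)$ and constant messages [3]. We can therefore design beliefs and read off the parameters afterwards.

Call a walk $i_0,\dots,i_n$ *nonbacktracking* if $i_{a-1}\ne i_{a+1}$ for all $a$. Say that the beliefs have *finite range* if, for some $n$,

$$C_{i_0i_1}C_{i_1i_2}\cdots C_{i_{n-1}i_n}=0 \tag{4}$$

along every nonbacktracking walk of length $n$.

Finite range implies robustness. For any delays, the linearized perturbation at a sufficiently late time is a sum of products (4) applied to earlier perturbations. The Jacobian of the delayed iteration is thus nilpotent.

### 2.3 Bethe free energy

Fixed points of BP are stationary points of the Bethe free energy [4]. We will use a weighted version of its Hessian. For $f=(f_i)$ with $f_i\in\mathcal F_i$, define

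$$H_t(f)=\sum_{ij\in E}\big\langle (f_i,f_j),(I+t_{ij}K_{ij})^{-1}(f_i,f_j)\big\rangle-\sum_i(d_i-1)\|f_i\|^2,\qquad K_{ij}=\begin{pmatrix}0&C_{ij}\\ C_{ji}&0\end{pmatrix}.$$

Note that $H_0(f)=\sum_i\|f_i\|^2$ is positive definite. The following lemma is a form of the Ihara–Bass identity of Watanabe and Fukumizu [5].

**Lemma 1.** *If $H_t$ is degenerate, then $B_t$ has eigenvalue $1$.*

*Proof.* Let $f\neq0$ lie in the kernel, and put $(g_{ij},g_{ji})=(I+t_{ij}K_{ij})^{-1}(f_i,f_j)$. The kernel equation is $\sum_jg_{ij}=(d_i-1)f_i$. Set

$$h_{j\to i}=f_i-g_{ij}=t_{ij}C_{ij}g_{ji}.$$

Then $\sum_jh_{j\to i}=f_i$, so $h\ne0$. Moreover $g_{ji}=f_j-h_{i\to j}=\sum_{k\in N_j\setminus i}h_{k\to j}$, so $B_th=h$. ∎

For discrete beliefs, the second variation of the Bethe free energy is

$$\sum_{ij}\sum_{s_i,s_j}\frac{(\delta b_{ij})^2}{b_{ij}}-\sum_i(d_i-1)\sum_{s_i}\frac{(\delta b_i)^2}{b_i}.$$

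Fix $\delta b_i=b_if_i$. By orthogonal projection, each edge term has a unique minimizer with these marginals, and it has the form $\delta b_{ij}=b_{ij}\cdot(g(s_i)+g'(s_j))$. The resulting total is $H_1(f)$. So the Bethe Hessian is positive definite exactly when $H_1$ is. With hidden states, this test excludes essentially nothing.

**Theorem 1.** *Let $G$ contain a loop. Every discrete target with rational probabilities is the visible part of beliefs with a positive-definite Bethe Hessian.*

*Proof.* We represent the target on a graph cover, as in [6]. Choose $M$ so that all $Mp_{ij}(x,x')$ are integers. Give node $i$ a set of $M$ states, of which $Mp_i(x)$ have visible label $x$. On each edge, choose a perfect matching between the two state sets with $Mp_{ij}(x,x')$ pairs labeled $(x,x')$. These matchings form an $M$-fold cover of $G$. Choose them so that the cover has as few components as possible.

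This cover is connected. Fix an edge $e$ on a loop of $G$. Every component contains a matched pair above $e$, and every such pair lies on a cycle. If two such pairs in different components shared a label at one end, exchanging their partners would preserve the label counts and merge the components. Since all label pairs occur, any two pairs above $e$ share a label with a common third pair. They therefore all lie in one component.

Take $b_i$ uniform. Let $b_{ij}$ be a mixture, with weight $1-\eta$ on the uniform distribution over the matching and weight $\eta$ on

$$\frac{p_{ij}(x_i,x_j)}{M^2p_i(x_i)p_j(x_j)}.$$

These beliefs are positive and locally consistent, and their visible part is $\boldsymbol p$.

Let $K^0_{ij}$ be the operator of the matching alone. It is an involution, and $\|K_{ij}-K^0_{ij}\|\le2\eta$. Hence

$$(I+K_{ij})^{-1}\succeq\big((1+2\eta)I+K^0_{ij}\big)^{-1}\succeq\frac{I-K^0_{ij}}{4\eta},$$

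and so

$$H_1(f)\ge\frac1{4\eta M}\sum_{ij}\ \sum_{(s,s')\text{ matched}}\big(f_i(s)-f_j(s')\big)^2-\sum_i(d_i-1)\|f_i\|^2.$$

The double sum vanishes only when $f$ is constant on the cover, which forces $f=0$. Thus $H_1$ is positive definite for small $\eta$. ∎

### 2.4 Unbelievable marginals

Stability constrains $H_t$ at intermediate weights as well as at $t=1$. Hidden states cannot evade these constraints, which we summarize in a single number.

**Definition 2.** A *splitting* of the correlations is a choice of angles $\varphi_{ij},\varphi_{ji}\ge0$ with $\varphi_{ij}+\varphi_{ji}=\arcsin|\beta_{ij}|$ on each edge. The *load* of the target is

$$\Lambda(\beta)=\min_{\text{splittings}}\ \max_{i\in V}\ \sum_{j\in N_i}\sin^2\varphi_{ij}. \tag{5}$$

In Section 2.5, $\sin^2\varphi_{ij}$ will be the fraction of its variance that node $i$ takes from neighbor $j$. Below, $\beta$ also denotes the symmetric matrix with entries $\beta_{ij}$ on edges and zeros elsewhere, and $D=\operatorname{diag}(d_i)$.

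**Theorem 2.** *Let $\boldsymbol p$ be a discrete or gaussian target.*

*(a) If $\boldsymbol p$ is believable with hidden states, then $I-t\beta+t^2(D-I)$ is positive definite for all $0\le t<1$. In particular, if the mean degree $\bar d$ exceeds $2$, then*

$$\frac1{|E|}\sum_{ij\in E}\beta_{ij}<\frac{2\sqrt{\bar d-1}}{\bar d}. \tag{6}$$

*(b) If $\boldsymbol p$ is robustly believable, then $\Lambda(\beta)<1$.*

*Proof.* We first eliminate the hidden states. For $0<|t|<1$ and $|k|<1$,

$$\frac1{1+tk}=\frac{1-tk}{1-t^2k^2}<\frac{1-tk}{1-t^2}.$$

Hence $(I+tK_{ij})^{-1}\prec(I-tK_{ij})/(1-t^2)$. The right side is affine in $K_{ij}$, so its value on visible functions depends only on the target.

Take $f_i$ to be $w_i$ times the standardized $x_i$, with $w\in\mathbb R^V$ nonzero. For $e=ij$, put $S_e=w_i^2+w_j^2$ and $P_e=2\beta_{ij}w_iw_j$. Whenever $t\in(-1,1)^E$ and $H_t\succeq0$, we obtain

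$$\sum_{e}\frac{t_eP_e-t_e^2S_e}{1-t_e^2}<\sum_iw_i^2. \tag{7}$$

Strictness comes from any edge with $t_eS_e\ne0$. If there is no such edge, the left side is zero.

(a) Give all edges the same weight $t\in(0,1)$. If $H_t$ were degenerate, Lemma 1 would give the damped Jacobian the eigenvalue $a+(1-a)/t>1$. By continuity from $t=0$, the form $H_t$ is therefore positive definite. Multiplying (7) by $1-t^2$ gives the matrix inequality. Taking $w\equiv1$ and $t=(\bar d-1)^{-1/2}$ gives (6).

(b) Fix delays $\tau$, and put $t_e=z^{\tau_e}$ for a real $z$ with $0<|z|<1$. If $B_th=h\neq0$, then $z^{-n}h$ is an exponentially growing solution of the linearized delayed iteration, contradicting robustness. By Lemma 1 and continuity from $z=0$, the form $H_t$ is positive definite for all these weights. They are dense in $(-1,1)^E$, because the powers of $z$ become dense in $[-1,1]$ as $z\downarrow-1$. So (7) holds throughout $(-1,1)^E$.

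Let $R_e=\sqrt{S_e^2-P_e^2}$. Choose $t_e=P_e/(S_e+R_e)$, or $t_e=0$ if $S_e=0$. The summand in (7) becomes $(S_e-R_e)/2$. By compactness,

$$\theta:=\max_{\|w\|=1}\ \sum_e\frac{S_e-R_e}2<1. \tag{8}$$

It remains to find a splitting for which every $\ell_i=\sum_j\sin^2\varphi_{ij}$ is at most $\theta$. Choose a splitting that minimizes $\sum_i(\ell_i-\theta)_+^2$, and set $w_i^2=(\ell_i-\theta)_+$. Consider an edge $e=ij$, with $\alpha=\arcsin|\beta_e|$ and $\varphi=\varphi_{ij}$. At the minimizer, the derivative of the objective in $\varphi$ is twice that of

$$F_e(\varphi)=w_i^2\sin^2\varphi+w_j^2\sin^2(\alpha-\varphi)=\frac{S_e-R_e\cos(2\varphi-\chi)}2,$$

where $\chi\in[0,2\alpha]$ is the argument of $w_i^2+w_j^2e^{2\mathrm i\alpha}$.

Suppose $S_e>0$. Since $2\alpha<\pi$, this derivative has the sign of $2\varphi-\chi$. Minimality forces $2\varphi=\chi$, and so $F_e=(S_e-R_e)/2$. The same equality is trivial if $S_e=0$. Summing over edges and using (8) gives $\sum_iw_i^2\ell_i\le\theta\sum_iw_i^2$, which says that $\sum_i(\ell_i-\theta)_+^2\le0$. Hence $\Lambda\le\theta<1$. ∎

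A connected graph with at least two loops has $\bar d>2$, and a sufficiently cold Ising ferromagnet on it violates (6). Every such graph therefore has true marginals that remain unbelievable with any number of hidden states.

Part (b) also survives the addition of hidden nodes and extra edges. In its proof, put $f=0$ on the new nodes and $t=0$ on the new edges.

### 2.5 Gaussian hidden states

To reach the bound, we let each state record a short exchange of symbols between a node and its neighbors. Information travels only a bounded distance during the exchange, so the beliefs have finite range. The rounds of this exchange are coordinates of the hidden state, not iterations of BP. The construction is a weighted version of the linear local rules of [7, 8].

**Theorem 3.** *A gaussian target is robustly believable if and only if $\Lambda(\beta)<1$.*

*Proof.* Necessity is Theorem 2. For sufficiency, standardize the $x_i$. Take an optimal splitting and increase every angle slightly, so that $\sum_j\sin^2\varphi_{ij}<1$ and $\sin(\varphi_{ij}+\varphi_{ji})>|\beta_{ij}|$. Choose $r\ge2$ such that, on all edges,

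$$(1-1/r)\sin(\varphi_{ij}+\varphi_{ji})>|\beta_{ij}|.$$

Put $\gamma_{ij}=\pm\sin\varphi_{ij}$, with the sign of $\beta_{ij}$ (positive if $\beta_{ij}=0$).

The state $s_i$ consists of *incoming symbols* $u^k_{j\to i}$ and *private noises* $\omega_i^k$, for $j\in N_i$ and $1\le k\le r$. Under $b_i$ these are independent standard normals. Define

$$\xi_i^1=\omega_i^1,\qquad \xi_i^{k+1}=\sum_{j}\gamma_{ij}u^k_{j\to i}+\Big(1-\sum_j\gamma_{ij}^2\Big)^{1/2}\omega_i^{k+1},\qquad x_i=\frac1{\sqrt r}\sum_{k=1}^r\xi_i^k,$$

so that $x_i$ is standard normal. The *outgoing symbols* are

$$u^1_{i\to j}=\xi_i^1,\qquad u^{k+1}_{i\to j}=\frac{\xi_i^{k+1}-\gamma_{ij}u^k_{j\to i}}{\cos\varphi_{ij}}. \tag{9}$$

Node $i$ thus holds its own copy $A_{ij}s_i$ of the $2r$ symbols on edge $ij$, which we list in the same order at both ends. These symbols have unit variance and depend on disjoint coordinates of $s_i$, so $A_{ij}$ has orthonormal rows. For $\lambda_{ij}\in[0,1)$, let $b_{ij}$ be the gaussian with marginals $b_i,b_j$ and cross-covariance

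$$W_{ij}=\mathbb E[s_is_j^\top]=\lambda_{ij}A_{ij}^\top A_{ji}.$$

It is nondegenerate because $\|W_{ij}\|<1$.

*Finite range.* The operator $C_{ij}$ acts on coefficient vectors of linear functions by $W_{ij}$, and on matrices of centered quadratic forms by $M\mapsto W_{ij}MW_{ij}^\top$. It is therefore enough to show that long nonbacktracking products of the $W_{ij}$ vanish.

A step $j\to i\to l$ contributes the factor $A_{ij}A_{il}^\top$, the covariance at node $i$ between the symbols on the two edges. Its only possible nonzero entries pair

$$u^k_{j\to i}\text{ with }u^{k+1}_{i\to l},\qquad u^k_{i\to j}\text{ with }u^k_{i\to l},\qquad u^k_{i\to j}\text{ with }u^{k-1}_{l\to i}.$$

Give a round-$k$ symbol rank $k$ if it points along the walk, and rank $-k$ if it points against it. Each of these pairings strictly increases the rank. There are $2r$ ranks, so a product of $2r$ such factors vanishes.

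*Visible beliefs.* By (9), $x_i$ is a linear function of the symbols on any one incident edge. Comparing coefficients at the two ends gives $\mathbb E[x_ix_j]=\lambda_{ij}\tilde\beta_{ij}$, where

$$r\tilde\beta_{ij}=\gamma_{ji}\big(1+(r-2)\cos\varphi_{ij}\big)+\gamma_{ij}\big(1+(r-2)\cos\varphi_{ji}\big).$$

Thus $|\tilde\beta_{ij}|\ge(1-1/r)\sin(\varphi_{ij}+\varphi_{ji})>|\beta_{ij}|$, with the correct sign. Set $\lambda_{ij}=\beta_{ij}/\tilde\beta_{ij}$. ∎

The resulting model (1) is normalizable. Since $B_t$ is nilpotent for $0\le t\le1$, Lemma 1 and continuity give $H_1\succ0$. The restriction of $H_1$ to linear functions is the precision matrix of the model.

### 2.6 Discrete hidden states

For discrete targets we need a more flexible form of this construction. We again place variables on the edges, as in normal factor graphs [9].

A *transcript* on edge $ij$ is a list $y_{ij}=(y^k_{i\to j},y^k_{j\to i})_{k\le r}$ of finite-valued symbols. For each direction and round, fix a probability kernel $\kappa^k_{i\to j}$ that draws the next symbol from the earlier rounds on that edge. Put

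$$\kappa_{i\to j}(y_{ij})=\prod_{k=1}^r\kappa^k_{i\to j}\big(y^k_{i\to j}\mid y_{ij}^{<k}\big),\qquad \pi_{ij}=\kappa_{i\to j}\,\kappa_{j\to i}.$$

**Lemma 2.** *Suppose each node has a distribution $\nu_i$ of $s_i=(x_i,(y_{ij})_{j\in N_i})$ with these properties.*

*(i) Each transcript $y_{ij}$ has distribution $\pi_{ij}$.*

*(ii) For distinct $j,l\in N_i$, given $(y_{ij}^{<k},y_{il}^{<k})$, the three items $y^k_{j\to i}$, $y^k_{l\to i}$ and $(y^k_{i\to j},y^k_{i\to l})$ are independent. The first two follow the kernels $\kappa^k_{j\to i}$ and $\kappa^k_{l\to i}$.*

*Let $\tilde p_{ij}(x_i,x_j)=\sum_y\pi_{ij}(y)\,\nu_i(x_i\mid y)\,\nu_j(x_j\mid y)$. Then for any $\lambda_{ij}\in[0,1)$, the target with pair marginals*

$$(1-\lambda_{ij})\,\nu_i(x_i)\nu_j(x_j)+\lambda_{ij}\,\tilde p_{ij}(x_i,x_j)$$

*is robustly believable.*

*Proof.* Let $s_i$ range over the support of $\nu_i$, and set

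$$b_i=\nu_i,\qquad b_{ij}(s_i,s_j)=\nu_i(s_i)\nu_j(s_j)\left[1-\lambda_{ij}+\lambda_{ij}\frac{\mathbf 1\{y_{ij}(s_i)=y_{ij}(s_j)\}}{\pi_{ij}(y_{ij}(s_i))}\right].$$

These beliefs are positive, are locally consistent by (i), and have the required visible part. Their operators are $C_{ij}f=\lambda_{ij}\mathbb E_{\nu_j}[f\mid y_{ij}]$.

Take a nonbacktracking walk $i_0,\dots,i_n$. Form the Markov chain $y_1,\dots,y_n$ of transcripts on its successive edges, in which $(y_a,y_{a+1})$ has the distribution given by $\nu_{i_a}$. The product (4), applied to $f$, is a multiple of $\mathbb E[\bar f(y_n)\mid y_1]$, where $\bar f=\mathbb E_{\nu_{i_n}}[f\mid y_n]$ has mean zero. It suffices to show that $y_1$ and $y_n$ are independent when $n>2r$.

By (ii),

$$\nu_{i_a}(y_a,y_{a+1})=\kappa_{i_{a-1}\to i_a}(y_a)\,\kappa_{i_{a+1}\to i_a}(y_{a+1})\,q_a(y_a,y_{a+1}).$$

Here $q_a$ is a product over rounds of kernels that draw the two outgoing symbols from the earlier rounds on the two edges. Canceling factors gives the distribution of the chain:

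$$\frac{\prod_{a=1}^{n-1}\nu_{i_a}(y_a,y_{a+1})}{\prod_{a=2}^{n-1}\pi_{i_{a-1}i_a}(y_a)}=\kappa_{i_0\to i_1}(y_1)\,\kappa_{i_n\to i_{n-1}}(y_n)\prod_{a=1}^{n-1}q_a(y_a,y_{a+1}).$$

The right side is the distribution of an $r$-round exchange on a path with positions $0,\dots,n$, each using its own independent randomness. The identity holds on the support of the chain. Both sides have total mass one, so the two distributions coincide.

A round-$k$ symbol depends only on randomness within distance $k-1$ of its sender. Thus $y_1$ depends only on positions at most $r$, and $y_n$ only on positions at least $n-r$. They are independent for $n>2r$. ∎

A first application takes signs in the gaussian construction, as Lyons did for graph bisections [10].

**Theorem 4.** *A target with $x_i\in\{-1,+1\}$ and zero means is robustly believable if the correlations $\sin(\pi\beta_{ij}/2)$ have load less than $1$.*

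*Proof.* Apply the construction of Theorem 3 to these correlations, but pass each outgoing symbol (9) through an odd rounding map with finitely many values. Keep the incoming symbols independent. Give each the distribution of the corresponding outgoing symbol at the neighbor, which is well defined by induction on $k$. Let $x_i=\operatorname{sgn}\sum_k\xi_i^k$. This has mean zero by symmetry.

An outgoing symbol of round $k$ depends only on $\omega_i^k$ and the round-$(k-1)$ symbols arriving on the other edges. Hence (i) and (ii) hold, with kernels $\kappa$ that ignore the history.

The distribution $\tilde p_{ij}$ arises by giving $i$ and $j$ independent inputs on their other edges and letting them exchange symbols on $ij$. Let the rounding map tend to the identity, uniformly on compact sets. By induction on $k$, the symbols converge in distribution to their gaussian versions. The correlation of $\tilde p_{ij}$ therefore tends to $\frac2\pi\arcsin\tilde\beta_{ij}$. This has the correct sign and exceeds $|\beta_{ij}|$ in magnitude. For a fine enough rounding, choose $\lambda_{ij}$ to match the target. ∎

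### 2.7 Pairwise independent inputs

Taking signs loses a factor of $2/\pi$ in weak correlations. We can recover it because Lemma 2 only involves two edges at a time. The symbols arriving at a node need only be *pairwise* independent, so the central limit theorem need not apply to their sum. They can then be almost as strongly correlated with a single bit as with a gaussian variable.

**Lemma 3.** *For all $\epsilon\in(0,1)$ and $L\ge1$ there is $\delta_0>0$ with the following property, for every $d$. Let $Z,U_1,\dots,U_d$ have two-point distributions in $[-L,L]$ with mean $0$ and variance $1$. If $\sum_jc_j^2\le1-\epsilon$ and $\max_j|c_j|\le\delta_0$, then they can be coupled so that the $U_j$ are pairwise independent and $\mathbb E[Z\mid U_j]=c_jU_j$.*

*Proof.* Write $U_0=Z$. Each variable has support $\{A,-1/A\}$ for some $A\in[1/L,L]$. To any distribution on the product of these supports, associate the vector of all moments $\mathbb EU_j$ and $\mathbb EU_jU_l$, $j<l$. Such vectors form a convex set $\mathcal K$.

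Let $M(c)$ have entries $\mathbb EU_0U_j=c_j$, with all other entries zero. The variables are two-valued, so these moments determine their pair distributions. It suffices to show that $M(c)\in\mathcal K$.

*Step 1: $\mathcal K$ contains the Euclidean ball of radius $1/(3L^2)$ about zero.* We use the sine correction familiar from Krivine's rounding [11]. Given a vector $(M_j,M_{jl})$ in this ball, take standard normals $g_*,g_0,\dots,g_d$ with

$$\mathbb Eg_*g_j=\sin(\pi LM_j/2),\qquad \mathbb Eg_jg_l=\sin(\pi L^2M_{jl}/2).$$

This is a valid covariance matrix, since its off-diagonal part has Frobenius norm at most $\pi\sqrt2/6<1$. Given $g$, draw the $U_j$ independently with means $\operatorname{sgn}(g_*g_j)/L$. The identity $\mathbb E\operatorname{sgn}(gg')=\frac2\pi\arcsin\mathbb Egg'$ gives the required moments.

*Step 2: if $\sigma^2=\sum_jc_j^2\le1-\epsilon/2$ and $\max_j|c_j|\le\delta$, then $M(c)$ is within $O(\delta)$ of $\mathcal K$.* All implied constants depend only on $\epsilon$ and $L$.

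Start from the product of the given distributions, and put $T=\sum_{j\ge1}c_jU_j$. Let $n_v$ be the centered normal density of variance $v$, and define

$$G_z(y)=n_{1-\sigma^2}(z-y)/n_1(z).$$

For $|z|\le L$, this function and its first five derivatives are $O(1)$. If $N$ is centered normal with variance $\sigma^2$, then $\mathbb EG_z(N+y)=e^{zy-y^2/2}$. So $G_z$, $G_z'$ and $G_z''$ have expectations $1$, $z$ and $z^2-1$ at $N$.

Replace the summands of $T$ one at a time by normals, and Taylor expand to third order. Each of these three expectations changes in total by $O(\sum_j|c_j|^3)=O(\delta)$. For distinct $j,l\ge1$ it follows that

$$\mathbb EG_z(T)=1+O(\delta),\quad \mathbb E[U_jG_z(T)]=c_j\big(z+O(\delta)\big),\quad \mathbb E[U_jU_lG_z(T)]=c_jc_l\big(z^2-1+O(\delta)\big). \tag{10}$$

To verify the last formula, put $T'=T-c_jU_j-c_lU_l$. Independence and zero means give

$$\mathbb E[U_jU_lG_z(T)]=c_jc_l\,\mathbb E\Big[U_j^2U_l^2\int_0^1\!\!\int_0^1G_z''(T'+ac_jU_j+a'c_lU_l)\,da\,da'\Big].$$

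The integrand is $G_z''(T')+O(\delta)$, the variable $T'$ is independent of $(U_j,U_l)$, and $\mathbb EG_z''(T')=\mathbb EG_z''(T)+O(\delta)$. The middle formula follows in the same way with one integral.

Now reweight the product distribution by $G_Z(T)$ and normalize. Average (10) over $Z$, using $\mathbb EZ=0$ and $\mathbb EZ^2=1$. The new moments are

$$\mathbb EZ=O(\delta),\quad \mathbb EU_j=O(\delta|c_j|),\quad \mathbb EZU_j=c_j+O(\delta|c_j|),\quad \mathbb EU_jU_l=O(\delta|c_jc_l|).$$

The Euclidean error is $O(\delta)$, uniformly in $d$.

*Step 3: remove the error.* Put $\eta=\epsilon/4$, so that $(1+\eta)^2(1-\epsilon)\le1-\epsilon/2$. For small $\delta_0$, Step 2 gives $M'\in\mathcal K$ within $\eta/(3L^2)$ of $(1+\eta)M(c)$. By Step 1, $M''=((1+\eta)M(c)-M')/\eta$ lies in $\mathcal K$. Hence so does $M(c)=(M'+\eta M'')/(1+\eta)$. ∎

We also need increments of constant conditional variance that sum to a binary variable. They come from a discrete version of the parabolic Azéma martingale [12], whose value at time $t$ is $\pm\sqrt t$.

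**Theorem 5.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds on every graph. A target with $x_i\in\{-1,+1\}$ is robustly believable if, for all nodes and edges,*

$$|\mathbb Ex_i|\le1-\epsilon,\qquad |\beta_{ij}|\le\delta,\qquad \Lambda(\beta)\le1-\epsilon.$$

*Node $i$ needs at most $2^{r(d_i+1)}$ states, where $r=\lceil16/\epsilon\rceil$.*

*Proof.* Take an optimal splitting, and put $\gamma_{ij}=\pm(1+\epsilon/4)\sin\varphi_{ij}$ with the sign of $\beta_{ij}$. Then

$$\sum_j\gamma_{ij}^2\le1-\frac\epsilon2,\qquad |\gamma_{ij}|\le\frac54\delta,\qquad |\gamma_{ij}|+|\gamma_{ji}|\ge\Big(1+\frac\epsilon4\Big)|\beta_{ij}|. \tag{11}$$

*Trajectories.* Let $\mu_i=\mathbb Ex_i$, $\sigma_i^2=(1-\mu_i^2)/r$ and $L=2\sqrt{r/\epsilon}$. Node $i$ has a trajectory

$$X_i^0=\mu_i,\qquad X_i^k\in\Big\{\pm\sqrt{\mu_i^2+k\sigma_i^2}\Big\}\quad(1\le k\le r),\qquad x_i=X_i^r.$$

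Put $\xi_i^k=(X_i^k-X_i^{k-1})/\sigma_i$. Given $X_i^{k-1}$, the two possible values of $\xi_i^k$ have product $-1$ and magnitude at most $L$. We may therefore specify its distribution by any mean $a$ with $|a|<1/L$. Its variance is then within $L|a|+a^2$ of $1$.

*Edge distributions.* In round $k$, node $i$ sends $X_i^k$ to all its neighbors. Starting from $u^0=0$, define the innovations

$$u^k_{i\to j}=\xi_i^k-\gamma_{ij}u^{k-1}_{j\to i}. \tag{12}$$

Let $\kappa^k_{i\to j}$ give $\xi_i^k$ the mean $\gamma_{ij}u^{k-1}_{j\to i}$. By induction, $|u^k_{i\to j}|\le2L$ and these means have magnitude at most $3L\delta$. For small $\delta$ the kernels are thus well defined, and the conditional variance $v^k_{i\to j}$ of each innovation is within $\epsilon/16$ of $1$.

*Node distributions.* To define $\nu_i$, first draw $\xi_i^1$ with mean zero. For $k<r$, suppose that we have drawn

$$\mathcal H_k=\big(X_i^{\le k},\ (X_j^{<k})_{j\in N_i}\big).$$

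Conditionally on $\mathcal H_k$, give $\xi_i^{k+1}$ mean zero, and give each $X_j^k$ the distribution $\kappa^k_{j\to i}$. Couple them by Lemma 3, with

$$Z=\xi_i^{k+1},\qquad U_j=u^k_{j\to i}\big/\sqrt{v^k_{j\to i}},\qquad c_j=\gamma_{ij}\sqrt{v^k_{j\to i}}.$$

These variables are bounded by $3L$, and (11) gives $\sum_jc_j^2\le1-\epsilon/4$ and $|c_j|\le2\delta$. The lemma therefore applies when $\delta$ is small in terms of $\epsilon$ alone. Given $\mathcal H_k$, the $X_j^k$ are pairwise independent, and

$$\mathbb E[\xi_i^{k+1}\mid\mathcal H_k,X_j^k]=\gamma_{ij}u^k_{j\to i}. \tag{13}$$

Finally, given $\mathcal H_r$, draw the $X_j^r$ independently from their kernels.

We now check the hypotheses of Lemma 2. Reveal a transcript in the order $X_i^1,X_j^1,X_i^2,X_j^2,\dots$. Given its predecessors, $X_j^k$ follows $\kappa^k_{j\to i}$ by construction, and $X_i^{k+1}$ follows $\kappa^{k+1}_{i\to j}$ by (13). This proves (i).

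For (ii), the history $\mathcal H_k$ contains both the earlier rounds on edges $ij$ and $il$ and the outgoing symbol $X_i^k$. Given $\mathcal H_k$, the pair $(X_j^k,X_l^k)$ follows the product of its two kernels. This product depends only on the earlier rounds on those two edges, which proves (ii).

*Visible beliefs.* Each $\xi_i^k$ has mean zero under $\nu_i$, so $x_i$ has mean $\mu_i$. Both $x_i$ and $x_j$ are part of the transcript, so $\tilde p_{ij}$ is their distribution under $\pi_{ij}$.

Under $\pi_{ij}$ the $2r$ innovations are orthogonal. Each has mean zero given the earlier rounds, and the two in the same round are conditionally independent. By (12), the correlation of $x_i$ and $x_j$ is

$$\tilde\beta_{ij}=\frac1r\,\mathbb E\Big[\sum_k\xi_i^k\sum_k\xi_j^k\Big]=\frac1r\sum_{k=1}^{r-1}\Big(\gamma_{ji}\,\mathbb Ev^k_{i\to j}+\gamma_{ij}\,\mathbb Ev^k_{j\to i}\Big).$$

If $\beta_{ij}\ne0$, this has the correct sign, and

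$$|\tilde\beta_{ij}|\ge(1-\epsilon/16)^2(1+\epsilon/4)\,|\beta_{ij}|>|\beta_{ij}|.$$

Apply Lemma 2 with $\lambda_{ij}=\beta_{ij}/\tilde\beta_{ij}$, or with $\lambda_{ij}=0$ if $\beta_{ij}=0$. The means and correlation determine a binary pair distribution, so the target is matched exactly. ∎

## 3 Examples

Let $G$ be $d$-regular with $d\ge3$, and let every edge have the same correlation $\beta>0$. Equal angles minimize $\sin^2\varphi_{ij}+\sin^2\varphi_{ji}$ on each edge and balance the nodes. Hence

$$\Lambda=\frac d2\Big(1-\sqrt{1-\beta^2}\Big),$$

which is less than $1$ exactly when $\beta<2\sqrt{d-1}/d$. This agrees with the bound (6), which assumes only ordinary stability.

Without hidden states, the leading eigenvalue of (3) is $(d-1)\beta$, for both binary and gaussian variables. We obtain the following values for the supremum of believable $\beta$. They hold whether fixed points are required to be stable or robust.

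| Model | Threshold for $\beta$ |
|---|---|
| Binary or gaussian, no hidden states | $1/(d-1)$ |
| Gaussian, hidden states | exactly $2\sqrt{d-1}/d$ |
| Zero-mean binary, hidden states | between $\frac4\pi\arcsin\frac1{\sqrt d}$ and $2\sqrt{d-1}/d$ |
| Binary with any fixed mean, hidden states, $d\to\infty$ | $(2-o(1))/\sqrt d$ |

Next consider the example of [1], the fully connected four-node Ising ferromagnet with coupling $J$. Its correlation is

$$\beta=\frac{e^{8J}-1}{e^{8J}+4e^{2J}+3}.$$

Without hidden states, its marginals are unbelievable beyond $J\approx0.316$. By Theorem 4, hidden states make them robustly believable for $0\le J\le0.50$. By Theorem 2(a), no number of hidden states makes them believable for $J\ge0.74$.

## 4 Discussion

Earlier analyses of believability and local stability worked with a given state space [1, 2, 5, 13]. For homogeneous binary marginals, the Hessian obstruction of [2] begins at correlation $1/(\bar d-1)$. The bounds here hold over all state spaces at once. Minima of the Bethe free energy were already known to be unstable in some cases; see [14] for a recent gaussian example. Theorems 1 and 2 show how large this gap becomes with hidden states: minima exist for a dense set of discrete targets, while stability still imposes (6).

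The number $2\sqrt{d-1}/d$ is the spectral radius of the random walk on the regular tree. Backhausz, Szegedy and Virág [7] proved that it is the optimal neighbor correlation for real-valued local algorithms. Theorem 2 derives it from stability alone, on a fixed finite graph. For $\beta\equiv1$, the matrix in Theorem 2(a) is a rescaling of the one used for spectral clustering in [15]. Expression (8) is reminiscent of the Akemann–Ostrand norm formula for free groups [16]. The same threshold occurs in the equitable block model [17], where it concerns the Kesten–Stigum condition. That condition controls independent random perturbations on a tree, whereas BP on a fixed graph must also suppress perturbations that add coherently.

For unbiased binary outputs, local algorithms on the regular tree reach correlation only $(2P_*+o(1))/\sqrt d\approx1.53/\sqrt d$, where $P_*$ is the Parisi constant [10, 18]. Theorem 5 passes this value and attains the constant $2$. It borrows from [19] the idea of building the output from orthogonal increments, each correlated with the preceding increments of the neighbors. There the inputs are independent and their sums become gaussian. Pairwise independence lets us replace those sums by the increments of a two-valued martingale.

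Several questions remain open. We have not found the exact binary threshold at a fixed degree, or a sharp criterion for larger visible alphabets. For general targets, necessity of $\Lambda<1$ uses robustness, and ordinary stability gives only Theorem 2(a). Fixed points that are stable only under a particular sequential schedule are not covered. Our stability statements are local, and the discrete constructions use a number of states exponential in the degree.

Finally, the results bear on ensemble belief propagation [1], which averages the beliefs of several models. Choosing a member of the ensemble amounts to a hidden variable that all nodes share and that BP never has to infer. One might try to store this choice in the nodes and replace the ensemble by one larger model on the same graph. For any target that violates (6), no such model has a stable fixed point with the right marginals.
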